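# Does Credibility Cost Privacy? The Winner's Privacy Frontier in Symmetric Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer can avoid learning a winner's value only by letting that winner learn about the competition. We find this tradeoff exactly. Bidders have unit demand and independent values from a common regular distribution on a finite grid. Units go to the highest values that meet the optimal reserve, ties are broken evenly, only winners pay, and the auctioneer may toss unverifiable private coins. For each $\kappa\in[0,1]$, we determine how much a winner must learn if the auctioneer tells two winning values apart with probability at most $\kappa$. The bound is attained by a credible, revenue-optimal clock auction in which losers learn only that they lost. These auctions run from the ascending auction to the first-price auction. Those in between are interim, but not ex post, individually rational. We also characterize credibility among the incentive-compatible protocols in this setting whose losing transcripts depend only on the loser's value: winners must pay the conditional expectation of a common, nonnegative, nondecreasing score.

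**Keywords**: Extensive-Form Mechanism Design, Privacy, Credibility, Auctions
**JEL Codes**: D44, D47, D82.

## 1 Introduction

A bidder who deals with an auctioneer in private has two worries: his information may be used against him later, and the auctioneer may cheat now (Rothkopf, Teisberg and Kahn, 1990). Gao and Tang (2025) show that the first worry involves a tradeoff, because sparing a bidder a question tells him something about his rivals. Akbarpour and Li (2020) formalize the second worry. They call an auction *credible* if the auctioneer cannot profit from a deviation that no single bidder detects. Gao and Tang leave the interaction of the two concerns as an open direction. We ask how much privacy a winner can have, and how much of it survives when the auction must be credible.

Consider the ascending auction and the sealed-bid first-price auction. Both are credible and revenue-optimal, and in both a loser learns only that he lost. They treat the winner in opposite ways. The ascending auction hides his value from the auctioneer but shows him the runner-up's. The first-price auction does the reverse. A lottery between the two is a poor compromise, since it still reveals the runner-up's value in full whenever the ascending format is drawn.

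Our first result identifies the best compromise. Suppose the auctioneer distinguishes any two winning values with probability at most $\kappa$. Theorem 1 gives a lower bound on what a winner learns about the lowest value with which he would have won. It holds whatever the questions and prices. On fine grids it approaches $\rho\log_2(1/\kappa)$ bits, where $\rho$ is the probability that a rival, rather than the reserve, sets that lowest value. Each halving of $\kappa$ thus costs about $\rho$ bits.

Meeting the bound requires the auctioneer to stop questioning a winner at a random moment after his victory is settled. But she controls that moment, and she will choose whichever moment pays most. Which prices remove the temptation? Theorem 2 answers this for every incentive-compatible protocol in our setting that is *discreet*, meaning that a loser's transcript depends only on his own value. Such a protocol is credible if and only if each value carries a nonnegative score, scores are nondecreasing and common to all bidders, and a winner pays his expected score given what he has revealed. The two classical formats are instances of this one rule. In the first-price auction the score is the bid. In the ascending auction it is the virtual value.

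Theorem 3 then constructs a credible, optimal, discreet auction that meets the bound, for every $\kappa$ and every regular distribution. Credibility therefore costs the winner no privacy, as measured here. Theorem 4 shows that credibility, optimality and discretion determine the prices at each point of the frontier. Only at the two ends do those prices never exceed the winner's value. This gives a privacy-based characterization of first-price and ascending prices that assumes neither a static format nor dominant strategies.

The results have limits. Bidders are symmetric, and they answer deterministically. Our auctions protect winners, but the auctioneer learns every losing value that meets the reserve, as she must in any discreet protocol. Finally, credibility concerns revenue. Our auctioneer is indifferent about when to stop, so one who valued information for its own sake would need a further incentive.

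Section 2 gives the model and an example. Section 3 states the bound and characterizes credibility. Section 4 constructs the auctions. Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

There are $n\ge2$ risk-neutral bidders and $q$ identical units, with $1\le q<n$. Each bidder wants one unit. Types $\theta_i$ are independent draws from $\{1,\dots,m\}$ with probabilities $f_k>0$. Type $k$ has value $v_k$, where $0\le v_1<\dots<v_m$. Write $\bar F_k=\sum_{j\ge k}f_j$. The virtual values are

$$\varphi_k=\frac{\bar F_kv_k-\bar F_{k+1}v_{k+1}}{f_k}\quad(k<m),\qquad \varphi_m=v_m .$$

We assume *regularity*: $\varphi$ is strictly increasing. The reserve $r$ is the lowest type with $\varphi_r\ge0$, and we assume $r<m$. Types $k\ge r$ are *eligible*.

In a *protocol*, the auctioneer first draws a private coin $\omega$ from a finite set, independently of the types. She then sends private messages one at a time, each determined by $\omega$ and the answers so far. Each bidder receives finitely many questions and then one notice, either "you lose" or "you win at price $t$." Losers pay nothing. The protocol prescribes each answer as a function of the bidder's type and his own exchange so far. The available answers are those that some type would give at that point. Bidders do not observe calendar time. Apart from the coin, this is the communication model of Gao and Tang (2025).

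A bidder's *transcript* lists his questions, answers and notice. The auctioneer's *record* consists of her coin and all exchanges. A *state* for bidder $i$ is a pair $s=(\theta_{-i},\omega)$ of positive probability. For a partial or complete transcript $h$, let $S(h)$ be the set of types that give the answers in $h$. Induction over messages gives the usual rectangle property, for any policy of the auctioneer:

> **(R)** If some type of bidder $i$ produces $h$ in state $s$, then the types that do so are exactly $S(h)$, and they all produce the same record up to that point.

A protocol is *standard* if it gives units to the $q$ highest eligible bidders, or to all eligible bidders if there are fewer. At each type profile, bidders tied at the margin must be equally likely to win. In each state, bidder $i$ then wins exactly when his type is at least a *threshold* $\tau_i\in\{r,\dots,m+1\}$. Let

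$$G_k=\Pr(\tau_i\le k),\qquad g_k=G_k-G_{k-1},\qquad G_{r-1}=0 .$$

Since $G_k$ is the probability that type $k$ wins, it is the same for all bidders and all standard protocols. Considering the event that all rivals have type $k$ shows that $g_k>0$ for eligible $k$, and that $G_m<1$.

A protocol is *incentive compatible* if no type gains in expectation by answering differently. It is *optimal* if it is incentive compatible and interim individually rational, and no mechanism with these two properties earns more. By Myerson (1981), in the discrete form of Elkind (2007), a standard protocol with these two properties is optimal if and only if each eligible type $l$ of each bidder has expected payment

$$T_l=\sum_{k=r}^{l}g_kv_k. \tag{1}$$

A possibly randomized policy for the auctioneer is *safe* if it sells at most $q$ units and always gives each bidder a transcript that he receives with positive probability under the protocol. The protocol is *credible* if no safe policy earns more expected revenue against the prescribed answers. This is the definition of Akbarpour and Li (2020), with private randomization treated as in Banchio, Skrzypacz and Yang (2025). In particular, the auctioneer is free to ignore her coin.

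### 2.1 Example: Two Bidders and Two Values

There is one unit. Two bidders each value it at 2 or 3 with equal probability. A fair coin selects the bidder who loses ties, and the auctioneer asks him for his value first. If he says 3, she also asks his rival. If he says 2, the rival has already won. She then asks the rival with probability $\kappa$, and otherwise sells to him unasked at price $p$. A winner who was asked pays $b_1$ if his value is 2 and $b_2$ if it is 3.

| $\kappa$ | $b_1$ | $b_2$ | $p$ | Format |
|---|---|---|---|---|
| $0$ | $1$ (never paid) | $3$ | $2$ | ascending |
| $1/2$ | $7/4$ | $11/4$ | $9/4$ | intermediate |
| $1$ | $2$ | $8/3$ | $7/3$ (never paid) | first-price |

In every row the two types pay $1/2$ and $2$ in expectation, as (1) requires. In every row $p$ is also the average of $b_1$ and $b_2$, so the auctioneer gains nothing by asking or by skipping a question. In the middle row, she sometimes does not learn the winner's value. A high-value winner who is asked cannot tell whether the question was needed.

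### 2.2 The Winner's Frontier

We fix the allocation and let the designer choose prices. We therefore count everything a winner learns, including what his price tells him. Logarithms are base 2.

**Definition 1.** The *exposure* of a standard protocol is the maximum, over bidders $i$ and eligible types $k<l$, of

$$\Pr(\text{types }k\text{ and }l\text{ of bidder }i\text{ produce different records}\mid\tau_i\le k).$$

The *leakage* to eligible type $l$ of bidder $i$ is the mutual information between his threshold and his transcript $z_i$, given that he wins:

$$L_i(l)=I(\tau_i;z_i\mid\theta_i=l,\ \tau_i\le l).$$

Exposure measures how often the auctioneer separates two types that would both win. Exposure zero is the unconditional winner privacy of Milgrom and Segal (2020).

**Definition 2.** A standard protocol is on the *winner's frontier* if no standard protocol has weakly lower exposure and weakly lower leakage to every eligible type of every bidder, with some inequality strict.

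The competing protocols in this definition need not be credible or even incentive compatible.

## 3 Privacy and Credibility

### 3.1 What a Winner Must Learn

Let $H$ be the binary entropy function, and define

$$J(\pi,\kappa)=H\big(\pi+(1-\pi)\kappa\big)-(1-\pi)H(\kappa),\qquad \Lambda_l(\kappa)=\sum_{k=r+1}^{l}\frac{G_k}{G_l}\,J\!\left(\frac{g_k}{G_k},\kappa\right).$$

**Theorem 1.** *If a standard protocol has exposure at most $\kappa$, then $L_i(l)\ge\Lambda_l(\kappa)$ for every bidder $i$ and eligible type $l$. For $l>r$, the function $\Lambda_l$ is strictly decreasing. For $\kappa>0$,*

$$\Lambda_l(\kappa)\le\left(1-\frac{G_r}{G_l}\right)\log\frac1\kappa. \tag{2}$$

*For fixed $\kappa>0$, the gap in (2) vanishes along any sequence of environments in which $\max_{k>r}g_k\to0$ and $G_l$ stays bounded away from zero.*

The force at work is the one in Gao and Tang's impossibility theorem. If a winner is never asked to distinguish himself from a lower type $k$, he infers that type $k$ would also have won. Low exposure makes this happen often for every $k$, and the chain rule adds up the resulting information.

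### 3.2 Which Discreet Auctions Are Credible

**Definition 3.** A standard protocol is *discreet* if each type of each bidder has only one losing transcript.

This is Gao and Tang's requirement of no unnecessary information to bidders, applied to losers, with the coin counted among the things to hide. Standard sealed-bid auctions are discreet, and so is an ascending auction run with private clocks. The descending auction is not.

Fix a discreet protocol, a bidder, and a state in which all his types lose. The messages he receives in that state form a decision tree, which we call his *script*. Its nodes are partial transcripts. Each node has one *scripted message*, which is a question or, at a leaf, the notice "you lose."

By discretion, every losing transcript follows the script. A bidder who receives an unscripted message is therefore sure to win. The node where a winner first receives one is his *exit*. We call a node an exit if it is used in this way with positive probability. By (R), if exit $h$ is used in some state, then all types in $S(h)$ use it in that state, so

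$$\tau_i\le\min S(h). \tag{3}$$

**Lemma 1.** *In a discreet protocol, the script path of each eligible type $k$ of bidder $i$ contains an exit. The last one, $e_i(k)$, satisfies $\min S(e_i(k))=k$. A leaf containing an eligible type contains no other type.*

A *score* is a vector $b=(b_r,\dots,b_m)$. For a nonempty set $S$ of eligible types, write $\bar b(S)=\sum_{k\in S}f_kb_k/\sum_{k\in S}f_k$.

**Definition 4.** A discreet protocol is a *score auction* if there is a score with $0\le b_r\le\dots\le b_m$ such that every winner who exits at $h$ pays $\bar b(S(h))$.

**Theorem 2.** *A discreet, incentive-compatible protocol is credible if and only if it is a score auction.*

In a score auction, expected revenue under any safe policy equals the expected total score of the winners. The timing of questions then has no effect on revenue, and the best the auctioneer can do is sell to the highest scores.

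The converse is harder, because scripts may ask arbitrary questions and may have many exits. We recover a candidate score from the prices at last exits. We then show that the auctioneer can safely implement any ranking of the bidders' types that respects each bidder's own order. These deviations force all other prices to fit the score, and force the score to be common and monotone.

Theorem 2 turns the search for credible prices into a regression. Let $x_i$ indicate that bidder $i$ wins, and let $h_i$ be his exit.

**Proposition 1.** *Fix the questions and allocation of a discreet protocol. For each bidder $i$, a unique score $b^i$ minimizes*

$$\mathbb E\Big[x_i\big(\bar b(S(h_i))-v_{\tau_i}\big)^2\Big].$$

*Some prices make the protocol optimal and credible if and only if the $b^i$ coincide and are nonnegative and nondecreasing. Those prices are then the score-auction prices for this score.*

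Thus the flow of information determines the prices. They are the least-squares approximation to the threshold price $v_{\tau_i}$ by expected scores.

## 4 Between the Ascending and First-Price Auctions

Fix $\kappa\in[0,1]$. We need a score that is compatible with both optimal revenue and random stopping. Consider the linear system

$$b_k-\varphi_k=\kappa\big[u_k(b_{k+1}-b_k)+d_k(b_{k-1}-b_k)\big],\qquad r\le k\le m, \tag{4}$$

where

$$u_k=\frac{\bar F_{k+1}G_{k+1}}{f_k\,g_{k+1}}\ \ (k<m),\qquad u_m=0,\qquad d_k=\frac{\bar F_kG_{k-1}}{f_k\,g_k}.$$

Terms with the zero coefficients $u_m$ and $d_r$ are omitted. The system smooths the virtual values, and $\kappa$ sets the amount of smoothing. Write $p_k=\bar b(\{k,\dots,m\})$.

**Lemma 2.** *System (4) has a unique solution $b$. It is strictly increasing and satisfies $0\le b_k\le v_k$. Moreover, (4) is equivalent to*

$$\kappa G_lb_l+(1-\kappa)\sum_{k=r}^{l}g_kp_k=\sum_{k=r}^{l}g_kv_k\qquad\text{for all eligible }l. \tag{5}$$

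**Definition 5** (*$\kappa$-clock auction*). Let $b$ solve (4), and put

$$\eta_k=\frac{(1-\kappa)g_k}{g_k+\kappa G_{k-1}}.$$

1. The auctioneer draws a uniformly random priority order. She asks each bidder whether he is eligible. Ineligible bidders drop out.
2. At each level $k=r,\dots,m-1$, she visits the bidders who have neither dropped out nor been stopped, in increasing priority. A visited bidder is *secure* if at most $q-1$ of his rivals have not dropped out.
   - A secure bidder is *stopped* with probability $\eta_k$, using a fresh coin. He wins at price $p_k$.
   - A bidder who is not stopped is asked whether his type is exactly $k$. If so, he drops out and leaves a standing bid of $b_k$.
3. Bidders who have still neither dropped out nor been stopped have standing bid $b_m$. The remaining units go to the highest standing bids, with ties broken by priority. These winners pay their standing bids.

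At $\kappa=0$ the score is $\varphi$, so $p_k=v_k$, and secure bidders are stopped at once. This is the ascending auction. At $\kappa=1$ nobody is stopped and $b_l=T_l/G_l$. This is the first-price auction, or the pay-as-bid auction when $q>1$, with bids collected by a clock.

**Theorem 3.** *For every $\kappa\in[0,1]$, the $\kappa$-clock auction is standard, discreet, optimal and credible. Its exposure is $\kappa$, and $L_i(l)=\Lambda_l(\kappa)$ for every bidder $i$ and eligible type $l$.*

*Consequently, a standard protocol is on the winner's frontier if and only if it meets all the bounds of Theorem 1 at its own exposure. Every point of that frontier is attained by a credible, optimal auction.*

In this auction a transcript depends on the rivals' types only through the threshold. By (2), a winner therefore learns at most $\log(1/\kappa)$ bits about all his rivals together, beyond the fact that he won. This holds however fine the grid and however many bidders there are.

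Call a protocol *ex post individually rational* if no winner ever pays more than his value.

**Theorem 4.** *Let $P$ be a discreet, optimal, credible protocol on the winner's frontier, with exposure $\kappa$. Then each type of each bidder has the same joint distribution of exit set $S(h_i)$ and price as in the $\kappa$-clock auction. In particular, $P$ is ex post individually rational if and only if $\kappa\in\{0,1\}$.*

The failure of ex post rationality is thus unavoidable in this class. It does not trap a bidder in a losing position: since $b_k\le v_k$, he can always guarantee himself a nonnegative payoff by dropping out at the level question in front of him.

## 5 Related Literature

Our starting point is Gao and Tang (2025). They compare deterministic implementations of a fixed choice rule by the partitions that they reveal to the auctioneer and to each bidder. They show that the first-price and ascending auctions are each undominated for their own rule. We let prices vary, measure privacy quantitatively and add credibility. The key observation in Theorem 1 is a probabilistic form of their Lemma 1.

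Akbarpour and Li (2020) study optimal single-object auctions in which only the winner pays, under symmetric independent private values. They show that credibility selects the first-price auction among static protocols and the ascending auction among strategy-proof ones. Step 1 of our proof of Theorem 2 adapts their argument that a winner's price cannot depend on information that he cannot check. To our knowledge, the score characterization and the intermediate auctions are new. Banchio, Skrzypacz and Yang (2025) study credibility when the seller has a private cost. Ferreira and Weinberg (2020) obtain credible auctions using cryptographic commitments.

Nakamura and Okamoto (2026) give the closest result on privacy and credibility. With at least three bidders and three values, no deterministic protocol for the second-price rule both hides the losing values below the price from the seller and is prior-free credible. They also give a prior-free credible ascending protocol that protects the winner from the seller when sale is mandatory. Their impossibility concerns losers at fixed prices. Our possibility result concerns winners, lets prices adjust, and also counts what the winner learns.

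Haupt and Hitzig (2021) and Milgrom and Segal (2020) study exact privacy from the auctioneer. Feigenbaum, Jaggard and Schapira (2010) study approximate privacy in second-price auctions, and Eilat, Eliaz and Mu (2021) measure privacy loss by mutual information. The expression $\log(1/\kappa)$, and the memoryless noise that attains it, have a classical counterpart in the one-sided rate–distortion problem for an exponential source (Verdú, 1996). That a posted price equals the expected virtual value of the types who accept it is familiar from Myerson (1981) and Bulow and Roberts (1989). Bounding every adaptive policy by the highest realized scores resembles the amortization argument of Kleinberg, Waggoner and Weyl (2016) for search problems.

## 6 Conclusion

In our symmetric setting, the ascending and first-price auctions are the two ends of a continuum of credible, optimal auctions. This continuum traces the exact tradeoff between what the auctioneer learns about a winner and what the winner learns about his rivals. Every member charges the expected value of a score, and among discreet, incentive-compatible protocols no other kind of price is credible.

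We have not characterized credible protocols that give losers information, such as the descending auction. Doing so would show how far winners and losers can be protected at once. Asymmetric bidders also remain open. There, a score must rank different bidders in the order of their virtual values, and credibility may carry a real cost in privacy.

## Appendix: Omitted Proofs

### Privacy and Credibility

#### PROOF OF THEOREM 1

Fix $i$ and $l$. Write $\tau=\tau_i$, and let $z$ be the transcript of type $l$. Both are functions of the state. For $r<k\le l$, let $B_k$ indicate $\tau=k$, and put $\pi_k=g_k/G_k\in(0,1)$. The chain rule gives

$$I(\tau;z\mid\tau\le k)=I(B_k;z\mid\tau\le k)+\frac{G_{k-1}}{G_k}\,I(\tau;z\mid\tau\le k-1).$$

Iterating,

$$L_i(l)=\sum_{k=r+1}^{l}\frac{G_k}{G_l}\,I(B_k;z\mid\tau\le k). \tag{6}$$

Let $E_k$ be the event that $z$ is a winning transcript and $\min S(z)<k$. By (R), every type in $S(z)$ then wins, so $E_k$ implies $\tau\le k-1$. Also, $E_k$ occurs whenever $\tau\le k-1$ and types $k-1$ and $l$ produce the same record. Hence

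$$\Pr(E_k)=(1-\kappa_k)G_{k-1}\qquad\text{for some }\kappa_k\in[0,\kappa].$$

Condition on $\tau\le k$. Then $B_k=1$ with probability $\pi_k$. The event $E_k$ fails with probability $1$ if $B_k=1$, and with probability $\kappa_k$ if $B_k=0$. Since $E_k$ is determined by $z$,

$$I(B_k;z\mid\tau\le k)\ \ge\ I(B_k;\mathbf 1_{E_k}\mid\tau\le k)\ =\ J(\pi_k,\kappa_k). \tag{7}$$

For $\pi,\kappa\in(0,1)$, put $w=\pi+(1-\pi)\kappa>\kappa$. Strict concavity of $H$ gives

$$\partial_\kappa J=(1-\pi)\big(H'(w)-H'(\kappa)\big)<0.$$

So $J(\pi,\cdot)$ is strictly decreasing on $[0,1]$. With (6) and (7), this proves the lower bound and the monotonicity of $\Lambda_l$.

Let $D$ denote the relative entropy between two Bernoulli laws. For $\kappa\in(0,1)$,

$$J(\pi,\kappa)=\pi\log\frac1w+(1-\pi)D(\kappa\,\|\,w)=\pi\log\frac1\kappa-D(w\,\|\,\kappa).$$

Therefore $\pi\log\frac1{\kappa+\pi}\le J(\pi,\kappa)\le\pi\log\frac1\kappa$. Summing the upper bound gives (2).

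Now let $\varepsilon=\max_{k>r}g_k$. Indices with $G_k\ge\sqrt\varepsilon$ have $\pi_k\le\sqrt\varepsilon$. The other indices have total mass $\sum g_k\le\sqrt\varepsilon$. Once $\kappa+\sqrt\varepsilon\le1$, it follows that

$$\Lambda_l(\kappa)\ge\Big(1-\frac{G_r+\sqrt\varepsilon}{G_l}\Big)\log\frac1{\kappa+\sqrt\varepsilon}.$$

This proves the limit. At $\kappa=1$ both sides of (2) are zero. ∎

#### PROOF OF LEMMA 1

Take a state with $\tau_i=k$. Type $k$ wins in it through some exit $h$, and (3) gives $\min S(h)=k$. The last exit on his path satisfies $k\in S(e_i(k))\subseteq S(h)$, so its minimum is also $k$.

Suppose a leaf contains types $k'<k$, with $k$ eligible. They follow the same script path, so $k'\in S(e_i(k))$, a contradiction. ∎

Lemma 1 shows that the linear map

$$b\longmapsto\big(\bar b(S(e_i(k)))\big)_{k=r}^{m} \tag{8}$$

is triangular with positive diagonal. It is therefore a bijection.

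We will also use the following identity. Under any safe policy, fix a state. By (R), the winning types of bidder $i$ are partitioned by the sets $S(h)$ of the exits that they use. So for every score $c$ and every function $a$ of the state and the exit,

$$\mathbb E\big[x_i\,a(s,h_i)\,\bar c(S(h_i))\big]=\mathbb E\big[x_i\,a(s,h_i)\,c_{\theta_i}\big]. \tag{9}$$

#### PROOF OF THEOREM 2

**Sufficiency.** Under a safe policy only eligible types can win. In a score auction, (9) shows that the policy earns $\mathbb E\sum_ix_ib_{\theta_i}$. Since $b$ is nonnegative and nondecreasing, the standard allocation maximizes this sum at every type profile.

**Necessity.** Let $P$ be discreet, incentive compatible and credible. We first prove a lemma that supplies the deviations.

A *ranking* is a strict linear order $\succ$ on the pairs $(j,k)$ of a bidder and a type, together with a symbol $\varnothing$. We require that $(j,k+1)\succ(j,k)$, and that $\varnothing$ is above every ineligible pair. At a type profile, the *$\succ$-winners* are the bidders whose true pairs $(j,\theta_j)$ are above $\varnothing$ and among the $q$ highest true pairs. Let $\tau_i^\succ$ be the lowest type with which $i$ would be a $\succ$-winner, given his rivals' types. To *take* an exit means to send an unscripted message there and finish the transcript as $P$ does in some state in which that message is sent there.

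**Lemma 3.** *For every ranking, some safe policy sells exactly to the $\succ$-winners. It sells to each winner $i$ at the first exit $h$ on his path with $\min S(h)\ge\tau_i^\succ$.*

*Proof.* Start every bidder at the root of his script. Give bidder $j$ at node $h$ the label $(j,\min S(h))$. Labels only rise, and they never exceed true pairs. The *leaders* are the bidders whose labels are above $\varnothing$ and among the $q$ highest labels.

In a first phase, while some non-leader is not at a leaf, ask him his scripted question. When this phase ends, tell the non-leaders that they lose. Move each leader along his script to the first exit at or after his current node, and take it.

By Lemma 1, each non-leader ends the first phase with a label equal to his true pair, or else he is ineligible. If there are fewer than $q$ leaders, all non-leaders' true pairs are thus below $\varnothing$. If there are $q$ leaders, these pairs are below every leader's label. In both cases the leaders are the $\succ$-winners, and each leader $i$ is at a node with $\min S\ge\tau_i^\succ$.

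Conversely, once bidder $i$ reaches such a node, his label is above $\varnothing$ and fewer than $q$ rivals' true pairs exceed it. He remains a leader and is not moved again in the first phase. So he ends that phase at the first such node on his path. The exit $e_i(\theta_i)$ is itself such a node, so an exit is found, and it is the one claimed. Every transcript is a transcript of $P$, and at most $q$ units are sold. ∎

We need one more deviation. Suppose that, with positive probability, $P$ reaches a point where bidder $i$ has partial transcript $h$ and either is off his script or is about to be sent off it. The auctioneer can draw a fictitious type from $f$ conditioned on $S(h)$, and use its answers to finish $P$ with the other bidders.

By (R) and independence, this leaves the distribution of the others' transcripts unchanged. The fictitious bidder wins, so one unit remains. She can therefore continue with the real bidder in any way that always ends in a winning transcript of $P$. Credibility implies:

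> **(C)** At such a point, no such continuation yields a higher expected payment from $i$ than $P$ does.

*Step 1: each exit has one price.* We show by backward induction that all completions of an off-script partial transcript have the same price.

Suppose the partial transcript ends in a question. By induction, each available answer leads to a sure win at a single price. Each answer is given by some type with positive probability, so incentive compatibility makes these prices equal.

Suppose it ends in an answer. By induction, each possible next message leads to a single price. Each is sent with positive probability, so (C) makes these prices equal.

The last argument also applies to the unscripted messages at an exit $h$. Call their common price $p_i(h)$.

*Step 2: scores and premiums.* Since (8) is a bijection, there is a unique score $b^i$ with $p_i(e_i(k))=\bar b^i(S(e_i(k)))$ for every eligible $k$. Define the *premium* of an exit by

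$$\delta_i(h)=p_i(h)-\bar b^i(S(h)).$$

It vanishes at each $e_i(k)$. By (9), every safe policy earns

$$\sum_i\mathbb E\big[x_ib^i_{\theta_i}\big]+\sum_i\mathbb E\big[x_i\delta_i(h_i)\big]. \tag{10}$$

Let $h$ be an exit, and let $\mathcal C$ be a collection of exits at or after $h$ whose type sets partition $S(h)$. When $P$ is about to take $h$, the auctioneer could instead follow the script until she reaches $\mathcal C$. By (C),

$$\delta_i(h)\ \ge\ \sum_{c\in\mathcal C}\Pr\big(S(c)\mid S(h)\big)\,\delta_i(c). \tag{11}$$

*Step 3: all premiums vanish.* For eligible $k$, a *$k$-cover* is a collection of exits of bidder $i$ whose type sets partition $\{k,\dots,m\}$. Its *worth* is $\sum_h\Pr(S(h))\,\delta_i(h)$.

Taking the first exit with $\min S\ge k$ on the path of each type $l\geq k$ gives a $k$-cover. Call its worth $W_i(k)$. Every exit of any other $k$-cover lies at or after one of these first exits. So (11) shows that no $k$-cover is worth more than $W_i(k)$. In each state with $\tau_i=k$, the exits used by $P$ form a $k$-cover.

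For a priority order $\sigma$ on the bidders, let $\succ_\sigma$ rank pairs by type and then by priority, with $\varnothing$ immediately below the eligible pairs. Draw $\sigma$ uniformly and run the policy of Lemma 3. Each type $k$ then wins with probability $G_k$. So this policy has the same threshold distribution as $P$, and the same first sum in (10). Its second sum is $\sum_i\sum_kg_kW_i(k)$. Credibility therefore requires that, in every state with $\tau_i\le m$, the cover used by $P$ be worth exactly $W_i(\tau_i)$.

Suppose some exit $h$ of bidder $i$ has a nonzero premium. Choose it so that all later exits have premium zero, and let $k=\min S(h)$. Then $h\neq e_i(k)$, so $e_i(k)$ comes strictly after $h$.

Take a state in which $P$ uses $e_i(k)$. By (3), $\tau_i\le k$, so all types in $S(h)$ win in this state. By (R), they all reach $h$ and receive the scripted message there. Their exits thus come strictly after $h$, have premium zero, and partition $S(h)$. By (11), $\delta_i(h)>0$. Replacing these exits by $h$ gives a $\tau_i$-cover worth strictly more than the one that $P$ uses. This is a contradiction.

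*Step 4: the score is common, nondecreasing and nonnegative.* By Step 3, the policy for a ranking $\succ$ earns $R(\succ)$, the expected total score of the $\succ$-winners. The revenue of $P$ is the average of $R(\succ_\sigma)$ over $\sigma$. By credibility, no ranking earns more than this average. Hence every $\succ_\sigma$ maximizes $R$.

Suppose that $(j,l)$ is immediately above $(i,k)$ in $\succ_\sigma$, where $i\ne j$ and both types are eligible. Swapping the two pairs gives another ranking. The swap matters only when $\theta_j=l$, $\theta_i=k$, and exactly $q-1$ other true pairs lie above both. In that event it replaces winner $j$ by winner $i$. If such a profile exists, optimality of $\succ_\sigma$ gives $b^j_l\ge b^i_k$. We apply this twice.

- Take $l=k$, and give $j$ and $i$ the $q$th and $(q+1)$st highest priorities. The profile in which everyone has type $k$ qualifies. So $b^j_k\ge b^i_k$ for all $i\neq j$, and the scores coincide. Call the common score $b$.
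- Take $l=k+1$. Give $j$ the lowest priority and $i$ the highest. Let $q-1$ of the other $n-2$ bidders have type $k+1$, and let the rest have type $k$. This profile qualifies, so $b_{k+1}\ge b_k$.

Finally, move $\varnothing$ above all pairs of type $r$. This removes the winners of type $r$ and changes nothing else. Such winners occur with positive probability, so $b_r\ge0$. Thus $P$ is a score auction. ∎

#### PROOF OF PROPOSITION 1

**Lemma 4.** *Suppose that in a discreet protocol each winner's price depends only on his exit, and that (1) holds. Then the protocol is optimal.*

*Proof.* A pure strategy of a bidder traces a single path from the root of his script to a leaf. This is the path of some type $k$. In each state, the strategy therefore loses when type $k$ loses, and otherwise wins through the same exit as type $k$.

By (1), its expected payoff to type $l$ is $\sum_{j=r}^{k}g_j(v_l-v_j)$, an empty sum if $k<r$. This is maximized at $k=l$, where it is nonnegative. The protocol is thus incentive compatible and interim individually rational, and (1) gives optimality. ∎

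Changing prices does not change the exits. Each $e_i(k)$ is used with positive probability and (8) is injective, so the objective in Proposition 1 is a strictly convex quadratic. It has a unique minimizer. By (9), the first-order condition is

$$\mathbb E\big[x_i\big(\bar b(S(h_i))-v_{\tau_i}\big)\,c_{\theta_i}\big]=0\qquad\text{for every score }c.$$

Taking $c$ to be the indicator of each type shows that this condition is exactly (1) for the prices $\bar b(S(h_i))$.

If some prices are optimal and credible, Theorem 2 provides a common, nonnegative, nondecreasing score. By (1), it equals every $b^i$. Conversely, suppose the $b^i$ coincide and are nonnegative and nondecreasing. The associated prices are optimal by Lemma 4 and credible by Theorem 2. ∎

### Between the Ascending and First-Price Auctions

#### PROOF OF LEMMA 2

The matrix of (4) is strictly diagonally dominant, so the solution is unique.

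Suppose $b$ is not strictly increasing. Take a maximal run $b_a\ge b_{a+1}\ge\dots\ge b_c$ with $a<c$. By maximality, $b_a$ is at least as large as its neighbors, and $b_c$ is at most as large as its neighbors. Then (4) gives $b_a\le\varphi_a<\varphi_c\le b_c$, a contradiction. Since $b$ is increasing, (4) at $k=r$ gives $b_r\ge\varphi_r\ge0$.

For an arbitrary score $b$, subtract consecutive equations in (5) and divide by $g_k$. This shows that (5) is equivalent to $C_k=0$ for all eligible $k$, where

$$C_k=\kappa\frac{G_{k-1}}{g_k}(b_k-b_{k-1})+\kappa b_k+(1-\kappa)p_k-v_k .$$

We have the three identities

$$\bar F_kp_k-\bar F_{k+1}p_{k+1}=f_kb_k,\qquad \bar F_kv_k-\bar F_{k+1}v_{k+1}=f_k\varphi_k,$$

$$\bar F_kb_k-\bar F_{k+1}b_{k+1}=f_kb_k-\bar F_{k+1}(b_{k+1}-b_k),$$

where terms multiplied by $\bar F_{m+1}=0$ are dropped. Together with $G_k+g_{k+1}=G_{k+1}$, they give

$$\bar F_kC_k-\bar F_{k+1}C_{k+1}=f_k\Big(b_k-\varphi_k-\kappa\big[u_k(b_{k+1}-b_k)+d_k(b_{k-1}-b_k)\big]\Big).$$

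Working downward from $k=m$, all the $C_k$ vanish if and only if (4) holds.

Finally, for the solution, $C_k=0$ and monotonicity give $v_k\ge\kappa b_k+(1-\kappa)p_k\ge b_k$. ∎

#### PROOF OF THEOREM 3

*Allocation.* Let $\sigma$ be the priority order, and let $\tau_i$ be bidder $i$'s threshold under the ranking $\succ_\sigma$. Visits occur in increasing $\succ_\sigma$-order of the pairs $(i,k)$. We claim that a bidder $i$ visited at level $k$ is secure if and only if $\tau_i\le k$.

A rival whose true pair is above $(i,k)$ has not yet dropped out. So if $i$ is secure, then $\tau_i\le k$.

Conversely, let $\tau_i\le k$. If nobody has been stopped, the rivals who have not dropped out are exactly those whose true pairs are above $(i,k)$, so $i$ is secure. If somebody has been stopped, then at that moment at most $q$ bidders had not dropped out. Bidder $i$ was one of them, so he is again secure.

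Every stopped bidder is therefore a $\succ_\sigma$-winner. Since $b$ is strictly increasing, step 3 of Definition 5 gives the remaining units to the other $\succ_\sigma$-winners. The protocol is standard. A bidder's transcript is a function of his type, his threshold and his own stopping coins.

*Credibility.* A loser answers the eligibility question and, if eligible, the level questions until his type is revealed. He then hears that he lost. So the protocol is discreet. Each exit has type set $\{k,\dots,m\}$ and price $p_k$, or type set $\{k\}$ and price $b_k$. By Lemma 2 it is a score auction. The sufficiency part of Theorem 2, which does not use incentive compatibility, shows that it is credible.

*Optimality.* Fix an eligible type $l$ and a level $k\le\min(l,m-1)$. We show by induction on $k$ that

$$\Pr(\text{stopped at level }k)=(1-\kappa)g_k,\qquad\Pr(\tau_i\le k,\text{ not stopped at any level}\le k)=\kappa G_k. \tag{12}$$

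The bidder arrives at level $k$ unstopped and secure with probability $\kappa G_{k-1}+g_k$. Multiplying by $\eta_k$ gives the first formula. The remainder is $\kappa G_{k-1}+\kappa g_k=\kappa G_k$, which gives the second.

For $l<m$, the expected payment is thus the left side of (5). Type $m$ pays $b_m=p_m$ with probability $\kappa G_{m-1}+g_m=\kappa G_m+(1-\kappa)g_m$, so the same is true for him. Hence (1) holds, and Lemma 4 gives optimality.

*Exposure.* Let $\tau_i\le k<l$. Types $k$ and $l$ produce the same record exactly when the bidder is stopped at some level at most $k$. By (12), this has conditional probability $1-\kappa$. So exposure is $\kappa$.

*Leakage.* In the notation of the proof of Theorem 1, $E_k$ is the event that the bidder is stopped below level $k$. By (12), $\kappa_k=\kappa$.

Condition on $\tau_i\le k$. On $E_k$, the variable $B_k$ is identically zero. Off $E_k$, the bidder is secure at every visit from level $k$ on. His transcript is then determined by his coins at those levels, which are independent of his threshold and of his earlier coins. So $B_k$ and $z$ are independent given $\mathbf 1_{E_k}$. The inequality in (7) is an equality, and (6) gives $L_i(l)=\Lambda_l(\kappa)$.

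*The frontier.* A protocol with exposure $\kappa$ that misses one of the bounds is dominated by the $\kappa$-clock auction. Now suppose it meets all of them. By Theorem 1 and the strict monotonicity of $\Lambda_m$, a protocol with lower exposure has greater leakage to type $m$. By Theorem 1 again, a protocol with the same exposure cannot have lower leakage to any type. So it is undominated. ∎

#### PROOF OF THEOREM 4

Fix a bidder. Let $S_l$ be the type set of the exit used by eligible type $l$, viewed as a function of the state. It is empty when he loses. In any state, $k\in S_l$ implies $S_k=S_l$, by (R).

When type $l$ wins, $S_l$ is determined by his transcript $z$, contains $S(z)$, and consists of winning types. The proof of (7) uses only these facts, so it remains valid with $S_l$ in place of $S(z)$. By Theorem 3, $P$ meets every bound of Theorem 1. Since $J$ is strictly decreasing in its second argument, we get

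$$\Pr(S_l\text{ contains a type}\le k)=(1-\kappa)G_k\qquad(r\le k<l).$$

This event contains the event $\{k\in S_l\}$, which has probability at least $(1-\kappa)G_k$ by the definition of exposure. All states have positive probability, so the two events coincide. Taking $l$ to be the largest type of an exit shows that every exit set is an interval.

Let $r\le k<l\le m$. If $k\in S_m$, then $l\in S_m$ because $S_m$ is an interval, and so $k\in S_l$. Both events have probability $(1-\kappa)G_k$, so they too coincide. Hence any exit set with at least two types contains $m$.

Thus every exit set is a singleton or has the form $\{k,\dots,m\}$. For $k<m$, each type $l\ge k$ uses $\{k,\dots,m\}$ exactly when type $m$ does, which has probability $(1-\kappa)(G_k-G_{k-1})=(1-\kappa)g_k$. With the rest of his winning probability he uses $\{l\}$. This is the distribution in the $\kappa$-clock auction.

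By Theorem 2, the prices of $P$ come from a score $b$. With this distribution of exit sets, (1) becomes (5). By Lemma 2, $b$ is the score of the $\kappa$-clock auction. This proves the first claim.

If $\kappa=0$, a winner of type $l$ pays $v_k$ for some $k\le l$. If $\kappa=1$, he pays $b_l\le v_l$. If $0<\kappa<1$, then (5) at $l=r$ gives $\kappa b_r+(1-\kappa)p_r=v_r$. Since $b$ is strictly increasing and $r<m$, we have $p_r>b_r$, and so $p_r>v_r$. Type $r$ pays $p_r$ with probability $(1-\kappa)g_r>0$, so ex post individual rationality fails. ∎
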